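# Maximal Depth for Curves of a Given Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The halfspace depth of a point is maximized at a median, and its largest value is a classical object of study. Lafaye de Micheaux, Mozharovskyi and Vimond (2021) carried this depth over to unparameterized curves. We ask how large their curve depth can be. Suppose that the mean arc-length measure of the data has a smooth positive density on a smooth, positively curved convex body in $\mathbb R^d$. We show that no deepest curve exists, and that the supremum of the depth over curves of length at most $L$ falls short of one by a quantity of exact order $L^{-(d+1)/(2(d-1))}$. Simple polygonal curves attain this order at every one of their points. The converse rests on a new inequality, which bounds an $L^2$ halfspace discrepancy of a curve by one minus its depth. Proofs are given in the Supplementary Materials.

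## 1 Introduction

We determine how deep a curve of a given length can be. The depth in question is that of Lafaye de Micheaux et al. (2021). It compares the share of its length that a curve spends in a halfspace with the share that a random curve spends there on average.

For points, the corresponding question is old. The depth of Tukey (1975) attains its maximum, and for a distribution with a density this maximum lies between $1/(d+1)$ and $1/2$ (Rado, 1946; Donoho and Gasko, 1992). Maximality at a center is one of the postulates of Zuo and Serfling (2000). Pilz and Schnider (2018) studied a depth for finite sets that is also a ratio of halfspace masses. For other depths of plane curves, see Durocher et al. (2023) and Wang et al. (2026).

Lafaye de Micheaux et al. (2021) show that their depth lies in $[0,1]$, and they use the deepest observed curve to represent a bundle of brain fibers. They leave maximality aside, because the space of curves has no natural notion of symmetry. The largest possible depth appears not to have been studied. We find that it is governed by length. For regular distributions, depth $1-\varepsilon$ requires a length of order $\varepsilon^{-2/3}$ in the plane and $\varepsilon^{-1}$ in space, and such a length suffices.

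The closest earlier work belongs to discrepancy theory. The best approximation of a uniform distribution by $n$ points, uniformly over halfspaces, has error of order $n^{-1/2-1/(2d)}$ (Beck, 1983; Alexander, 1990; Matoušek, 1995). Ehler et al. (2021) approximate measures by curves on tori, spheres and other manifolds without boundary. They obtain the rate $L^{-s/(d-1)}$ in the dual norm of the Sobolev space $H^s$, and the choice $s=(d+1)/2$ suggests our exponent. Bilyk and Brauchart (2025) give lower bounds for the spherical cap discrepancy of curves.

Neither half of our result follows from this work. A deep curve needs a small *relative* excess in halfspaces, including those that barely meet the support. Conversely, the depth controls only a *first moment* of the discrepancy, taken under the curve's own measure. The classical lower bounds concern second moments, and for point sets they fail for first moments (Beck and Chen, 1993). We overcome this by using the convexity of the support function of the lift zonoid.

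Section 2 recalls the model, and Section 3 states the results. Section 4 describes the construction of deep curves. Section 5 gives examples, and Section 6 concludes.

## 2 The Statistical Model and the Curve Depth

### 2.1 The Depth of an Unparameterized Curve

Let $d\ge2$. All curves $\mathcal C$ have a finite positive length $L(\mathcal C)$. The *arc-length probability measure* $\mu_{\mathcal C}$ is the law of $\beta(U)$, where $\beta:[0,1]\to\mathbb R^d$ parameterizes $\mathcal C$ at constant speed and $U$ is uniform. For a random curve $\mathcal X$ with law $P$, put $Q=E[\mu_{\mathcal X}]$.

Let $\mathcal S$ be the unit sphere and $H_{u,x}=\{y:u^\top y\ge u^\top x\}$. For a signed measure $\sigma$, write $\|\sigma\|_{\mathcal H}$ for the supremum of $|\sigma(H)|$ over closed halfspaces. Note that $|\sigma(\mathbb R^d)|\le\|\sigma\|_{\mathcal H}$.

**Definition 2.1** (Lafaye de Micheaux et al., 2021). The *point curve depth* and the *curve depth* are
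$$
D(x|Q,\mu_{\mathcal C})=\inf_{u\in\mathcal S}\frac{Q(H_{u,x})}{\mu_{\mathcal C}(H_{u,x})},
\qquad
D(\mathcal C|P)=\int D(x|Q,\mu_{\mathcal C})\,d\mu_{\mathcal C}(x),
$$
with the conventions $0/0=0$ and $a/0=+\infty$ for $a>0$.

### 2.2 Regular Distributions

We use two assumptions.

- **(A1)** $Q$ has a density $f$ that is positive and continuous on a convex body $K$ and vanishes outside $K$.
- **(A2)** In addition, $f$ is $C^\infty$ on $K$ up to the boundary, and $\partial K$ is $C^\infty$ with positive Gaussian curvature.

The depth is similarity invariant, so we may assume that $B(0,\rho)\subset K\subset B(0,1/2)$ for some $\rho>0$. The letters $c$ and $C$ denote positive constants that depend only on $Q$ and may change from line to line. Throughout, $\gamma=(d+1)/2$.

## 3 The Maximal Depth of a Curve

### 3.1 The Exact Rate

**Definition 3.1** (Maximal depth). For $L>0$, let $D^*(L)=\sup\{D(\mathcal C|P):L(\mathcal C)\le L\}$.

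**Theorem 3.1.**

(i) *Under (A1), $1-D^*(L)\ge c\,L^{-\gamma/(d-1)}$ for all $L\ge1$.*

(ii) *Under (A2), for every large $L$ there is a simple polygonal curve $\mathcal C$ of length at most $L$ such that*
$$
D(x|Q,\mu_{\mathcal C})\ge1-C\,L^{-\gamma/(d-1)}\quad\text{at every point $x$ of }\mathcal C .
$$

*Hence, under (A2),*
$$
1-D^*(L)\asymp L^{-\frac{d+1}{2(d-1)}}\qquad(L\ge1).
$$

In particular, the supremum of the depth over all curves is one, and it is not attained. The length needed to reach depth $1-\varepsilon$ has exact order $\varepsilon^{-2(d-1)/(d+1)}$.

### 3.2 Depth and Discrepancy

For $u\in\mathcal S$ and $t\in\mathbb R$, let $\Delta_{\mathcal C}(u,t)=(\mu_{\mathcal C}-Q)\{x:u^\top x\ge t\}$. Put $t_0=\rho/8$.

**Theorem 3.2.** *Assume (A1). Let $\mathcal C$ be any curve, and put $\varepsilon=1-D(\mathcal C|P)$. Then*
$$
\|\mu_{\mathcal C}-Q\|_{\mathcal H}\le\sqrt{2\varepsilon}
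\qquad\text{and}\qquad
\Big(\int_{\mathcal S}\int_{-t_0}^{t_0}\Delta_{\mathcal C}(u,t)^2\,dt\,du\Big)^{1/2}\le C\varepsilon .
$$

The first inequality is elementary. It shows that curves whose depth tends to one fill $K$ according to $Q$. The second inequality is linear in $\varepsilon$, with a constant that does not depend on the length. This linearity is what yields the sharp exponent.

## 4 Construction of Deep Curves

The construction has two steps. First we move $Q$ away from the boundary, in such a way that every small cap loses mass. Simply deleting a boundary layer of thickness $\delta$ would change halfspace masses by an amount of order $\delta$. A correction inside $K$ reduces this to $\delta^\gamma$.

**Lemma 4.1.** *Assume (A2). There is $t_1\in(0,1/4]$ with the following property. For $0<\delta<t_1$ there is a measure $Q_\delta$, whose density vanishes outside $(1-\delta)K$ and lies between $f/2$ and $2f$ on $(1-\delta)K$, such that*

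(a) *$\|Q_\delta-Q\|_{\mathcal H}\le C\delta^\gamma$;*

(b) *$Q_\delta(H)\le Q(H)-c\delta^\gamma$ for every closed halfspace $H$ that meets $(1-\delta)K$ but not $(1-t_1)K$.*

Next we approximate $Q_\delta$ by a curve. The curve visits every cell of a fine partition, and small zigzags adjust the length that it spends in each cell.

**Lemma 4.2.** *Assume (A1). Let $K'$ be a convex body with $K/2\subset K'\subset K$. Let $Q'$ be a measure whose density vanishes outside $K'$ and lies between $f/2$ and $2f$ on $K'$. For $L\ge C$ there is a simple polygonal curve $\mathcal C$ in $K'$ with*
$$
\Big\|\frac{L(\mathcal C)}{L}\,\mu_{\mathcal C}-Q'\Big\|_{\mathcal H}\le C\,L^{-\gamma/(d-1)} .
$$
*The constants do not depend on $K'$ or $Q'$.*

When $\delta$ is a large multiple of $L^{-1/(d-1)}$, the margin in Lemma 4.1(b) absorbs the error in Lemma 4.2.

**Remark 1.** Lemma 4.2 with $Q'=Q$, together with (C.1) below, also settles the additive problem under (A1) alone. The infimum of $\|\mu_{\mathcal C}-Q\|_{\mathcal H}$ over curves of length at most $L$ has exact order $L^{-\gamma/(d-1)}$.

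## 5 Examples

**Parallel fibers.** Let $\mathcal X$ be the chord of an ellipsoid in $\mathbb R^3$ that has a fixed direction and passes through a uniformly chosen point. Then $Q$ is uniform on the ellipsoid. Every observed fiber lies in a plane, so its depth is at most $1/2$. In contrast, $1-D^*(L)\asymp L^{-1}$.

**Concentric circles.** Let $\mathcal X$ be a centered circle whose radius has density $2r$ on $[0,1]$. Then $Q$ is uniform on the disc, and $1-D^*(L)\asymp L^{-3/2}$.

**Raster scans.** By Lemma A.2, a polygonal curve with edge lengths $\ell_1,\dots,\ell_k$ satisfies
$$
1-D(\mathcal C|P)\ge\frac{\sum_i\ell_i^2}{2L(\mathcal C)^2}\ge\frac1{2k}.
$$
A scan of the disc along parallel chords has $k\asymp L$, so it does not attain the optimal rate.

## 6 Concluding Remarks

We have found the exact order of the trade-off between the length of a curve and its depth. For regular distributions, the curve depth has no median in the space of all curves, since long curves that imitate $Q$ outrank any fixed curve. A search for a deepest curve therefore needs a restriction, such as a bound on the length or a restriction to the observed curves.

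Smoothness enters only through Lemma 4.1. We have not determined whether Theorem 3.1(ii) extends to polytopes or to rough densities, and we have not treated unbounded supports.

---

# Supplementary Materials

## A Elementary Properties of the Depth

We assume (A1) throughout. For a probability measure $\mu$, define
$$
M_\mu(x)=\sup_{u\in\mathcal S}\,(\mu-Q)(H_{u,x}).
$$

**Lemma A.1.** *Let finite measures $\Lambda_k$, carried by a fixed compact set, converge weakly to $\Lambda$. If $(u_k,x_k)\to(u,x)$, then*
$$
\Lambda(\operatorname{int}H_{u,x})\le\liminf\Lambda_k(H_{u_k,x_k})\le\limsup\Lambda_k(H_{u_k,x_k})\le\Lambda(H_{u,x}).
$$
*Consequently, $\limsup\|\Lambda_k-\nu\|_{\mathcal H}\le\|\Lambda-\nu\|_{\mathcal H}$ for every finite, compactly supported, absolutely continuous measure $\nu$. For probability measures, $\limsup M_{\Lambda_k}(x_k)\le M_\Lambda(x)$.*

**Lemma A.2.** *For every probability measure $\mu$ and every curve $\mathcal C$:*

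(i) *$M_\mu(x)\ge\mu(\partial H_{u,x})/2\ge0$ for all $u$ and $x$;*

(ii) *$\|\mu-Q\|_{\mathcal H}^2\le2\int M_\mu\,d\mu$;*

(iii) *$D(x|Q,\mu_{\mathcal C})\le1-M_{\mu_{\mathcal C}}(x)$ for all $x$.*

*Proof of Lemma A.1.* On the compact set, $H_{u_k,x_k}$ eventually lies between any inward and any outward translate of $H_{u,x}$. The portmanteau theorem gives the first claim. For the other two, choose nearly extremal halfspaces and pass to a convergent subsequence. Then use that an open halfspace is an increasing union of closed ones. ∎

*Proof of Lemma A.2.* The values of $\mu-Q$ on $H_{u,x}$ and $H_{-u,x}$ add up to $\mu(\partial H_{u,x})$. This gives (i), and it shows that in (ii) we need only consider $H=\{y:u^\top y\ge t\}$ with $(\mu-Q)(H)=\lambda>0$.

For $x\in H$ we have
$$
M_\mu(x)\ge\lambda-\mu\{y:t\le u^\top y<u^\top x\}.
$$
Thus $\mu\{M_\mu\ge\lambda-z\}\ge z$ for $0<z<\lambda$. Integrating over $z$ gives (ii).

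If $(\mu_{\mathcal C}-Q)(H)=\lambda\ge0$, then $Q(H)/\mu_{\mathcal C}(H)\le1-\lambda$, since $\mu_{\mathcal C}(H)\le1$. Together with (i), this gives (iii). ∎

## B Proof of Theorem 3.2

Choose any orthonormal coordinates $x_1,\dots,x_d$, and put $H^{a,b}=\{x:x_2\ge ax_1+b\}$.

**Lemma B.1.** *Let $\mu$ be a probability measure with a smooth density supported in the unit ball. If $\int M_\mu\,d\mu\le\varepsilon$, then*
$$
\int_{[-\rho/4,\rho/4]^2}(\mu-Q)(H^{a,b})^2\,da\,db\le C\varepsilon^2 .
$$
*The constant does not depend on the coordinates.*

*Proof of Lemma B.1.* We may assume that $\varepsilon$ is small and positive. Below, $o(1)$ tends to zero with $\varepsilon$, uniformly in $\mu$, in the coordinates and in $(a,b)\in\Omega=[-\rho/2,\rho/2]^2$.

Consider the convex function
$$
\Psi_\mu(a,b)=\int(x_2-ax_1-b)_+\,d\mu(x).
$$
It is a restriction of the support function of the lift zonoid of $\mu$ (Koshevoy and Mosler, 1998). If $\bar\mu$ is the density of $(x_1,x_2)$ under $\mu$, its Hessian is
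$$
B(a,b)=\int\begin{pmatrix}\tau^2&\tau\\ \tau&1\end{pmatrix}\bar\mu(\tau,a\tau+b)\,d\tau .
$$
In particular, $\Psi_\mu$ is smooth.

The same formula shows that the Hessian $A$ of $\Psi_Q$ is bounded on $\mathbb R^2$. For $(a,b)\in\Omega$, the hyperplane $\partial H^{a,b}$ meets the interior of $K$. Hence $A$ is positive definite there. By dominated convergence, it is also jointly continuous in $(a,b)$ and the coordinate frame. By compactness, both properties hold uniformly.

Put $\nu=\mu-Q$, $\psi=\Psi_\mu-\Psi_Q$, and
$$
s=\partial_b\psi=-\nu(H^{a,b}),\qquad w=\partial_a\psi=-\int_{H^{a,b}}x_1\,d\nu .
$$

*1. The depth controls $s^2$ with the weight $\det B$.* We have
$$
\det B=\frac12\iint(\tau-\tau')^2\,\bar\mu(\tau,a\tau+b)\,\bar\mu(\tau',a\tau'+b)\,d\tau\,d\tau'.
$$
As in Drury (1983), we parameterize lines by pairs of points. The map $(a,b,\tau,\tau')\mapsto(\tau,a\tau+b,\tau',a\tau'+b)$ has Jacobian $|\tau-\tau'|$. If $\partial H^{a,b}$ contains $x$ and $x'$, then $s^2\le M_\mu(x)M_\mu(x')$. Therefore
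$$
\int_{\mathbb R^2}s^2\det B\le\frac12\iint M_\mu(x)M_\mu(x')\,|x_1-x_1'|\,d\mu(x)\,d\mu(x')\le\varepsilon^2. \tag{B.1}
$$
The remaining steps remove the weight $\det B$, which may vanish on a large set.

*2. Uniform bounds.* Lemma A.2(ii) gives $|s|\le\sqrt{2\varepsilon}$. Both $s$ and $\psi$ vanish for $b>1+|a|$, and $s$ vanishes for $b<-1-|a|$. Hence $|\psi|\le C(1+|a|)\sqrt\varepsilon$.

Since $\Psi_\mu$ is convex and $A$ is bounded,
$$
\psi(a\pm\tau,b)\ge\psi(a,b)\pm\tau w(a,b)-C\tau^2 .
$$
Taking $\tau=\varepsilon^{1/4}$ gives $|w|\le C(1+|a|)\varepsilon^{1/4}$.

*3. The high frequencies of $w$ are controlled by $s$.* Put $\ell=\varepsilon^{1/8}$ and $r=\varepsilon^{1/16}$. Let $\phi$ be a real even Schwartz function on $\mathbb R^2$ whose Fourier transform has compact support and equals one near zero. Define
$$
w_0=w*\ell^{-2}\phi(\cdot/\ell),\qquad w_1=w-w_0 .
$$
By Step 2, $|w_1|\le C\varepsilon^{1/4}$ and $|\nabla w_0|\le C\varepsilon^{1/8}$ on $\Omega$.

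Choose $\omega\in C_c^\infty(\mathbb R)$ with $\omega(y)=y$ on $[-1,1]$, and set
$$
k(\xi)=(1-\hat\phi(\xi))\,\omega(\xi_a/\xi_b).
$$
This function is smooth, bounded, and homogeneous of degree zero for large $\xi$. A Fourier multiplier acts on a function of $ax_1+b$ through its restriction to the line $\xi_a=x_1\xi_b$. For $|x_1|\le1$, that restriction of $k$ equals $x_1(1-\hat\phi)$. Apply this to $(a,b)\mapsto\mathbf 1\{ax_1+b\le x_2\}$ and integrate against $\nu$. It follows that the multiplier $k(\ell\xi)$ maps $s$ to $w_1$.

High derivatives of $k$ are integrable. So, away from the origin, its kernel is a function that decays faster than any power. Let $R\subset\Omega$ be a square and $R^+$ its enlargement by $r$. Split $s$ into its parts inside and outside $R^+$. Plancherel's theorem applies to the first part, and the second contributes $O((\ell/r)^{32})=O(\varepsilon^2)$ on $R$. Thus
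$$
\int_Rw_1^2\le C\int_{R^+}s^2+C\varepsilon^4. \tag{B.2}
$$

*4. A local inequality.* Let $R_1\subset R_2\subset R_3\subset\Omega$ be squares with a common center $z$ and half-sides $r$, $2r$, $3r$. Put $\mathcal E=\int_{R_3}(s^2+w_1^2)$. We claim that, for every fixed $\theta>0$ and all sufficiently small $\varepsilon$,
$$
\int_{R_1}s^2\le C_\theta\int_{R_2}s^2\det B+\theta\,\mathcal E. \tag{B.3}
$$

Let $\tau_0=A_{ab}(z)/A_{bb}(z)\in[-1,1]$, and use the constant vector fields $X=\partial_a-\tau_0\partial_b$ and $Y=\partial_b$. Put
$$
m=Y^2\Psi_\mu,\qquad n=X^2\Psi_\mu,\qquad p=XY\Psi_\mu,\qquad q=w_1-\tau_0s=X\psi-w_0 .
$$
The formula for $B$ gives
$$
0\le n\le4m,\qquad |p|\le2m,\qquad \det B=mn-p^2\ge0 .
$$
The numbers $\alpha=Y^2\Psi_Q(z)$ and $\beta=X^2\Psi_Q(z)$ lie in $[c,C]$, while $XY\Psi_Q(z)=0$. Hence, on $R_3$,
$$
\begin{aligned}
Ys&=m-\alpha+o(1), & Xs&=p+o(1),\\
Yq&=p+o(1), & Xq&=n-\beta+o(1).
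\end{aligned}\tag{B.4}
$$

Take smooth cutoffs $\zeta$ and $\tilde\zeta$ with values in $[0,1]$ and gradients at most $C/r$. Let $\zeta$ equal one on $R_1$ and be supported in $R_2$. Let $\tilde\zeta$ equal one on $R_2$ and be supported in $R_3$. Note that $(|s|+|q|)/r=o(1)$. Integration by parts gives
$$
\int_{R_2}s^2m\le\int\tilde\zeta s^2(\alpha+o(1))-\frac13\int s^3\,Y\tilde\zeta\le C\mathcal E. \tag{B.5}
$$

Define
$$
U=\int\zeta s^2n,\qquad V=\int\zeta q^2m,\qquad J=-2\int\zeta sqp .
$$
Since $p^2\le mn$, we have $|J|\le2\sqrt{UV}$. Integrate $\int\zeta s^2Xq$ and $\int\zeta q^2Ys$ by parts. By (B.4), the same term $J$ appears in both:
$$
U-\beta\int\zeta s^2=J+o(1)\mathcal E,\qquad V-\alpha\int\zeta q^2=J+o(1)\mathcal E .
$$
The second identity gives $V\le C\mathcal E+2\sqrt{UV}$, and so $V\le C\mathcal E+4U$. The first then gives
$$
\beta\int\zeta s^2\le5U+C\sqrt{U\mathcal E}+o(1)\mathcal E. \tag{B.6}
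$$

It remains to bound $U$. By (B.4),
$$
\det B=\alpha n+(n\,Ys-p\,Xs)+o(1)\,m .
$$
Since $Yn=Xp$, we also have
$$
\int\zeta s^2(n\,Ys-p\,Xs)=-\frac13\int s^3(n\,Y\zeta-p\,X\zeta),
$$
which is $o(1)\mathcal E$ by (B.5). Therefore $\alpha U=\int\zeta s^2\det B+o(1)\mathcal E$. Substituting this in (B.6) and using Young's inequality proves (B.3).

*5. Iteration.* Let $I(t)=\int_{[-t,t]^2}s^2$, with $t\le\rho/2-5r$. Cover $[-t,t]^2$ by grid squares of half-side $r$. Their triples have bounded overlap and lie in $[-t-4r,t+4r]^2$. Sum (B.3) over these squares, and apply (B.1) and (B.2). For a small fixed $\theta$ we obtain
$$
I(t)\le C\varepsilon^2+\tfrac12I(t+5r).
$$
Iterate from $t=\rho/4$, and use $I(\rho/2)\le1$. This gives
$$
I(\rho/4)\le2C\varepsilon^2+2^{-\lfloor\rho/(20r)\rfloor}.
$$
The last term is at most $\varepsilon^2$ for small $\varepsilon$. ∎

*Proof of Theorem 3.2.* Lemma A.2 gives $\int M_{\mu_{\mathcal C}}d\mu_{\mathcal C}\le\varepsilon$, and with it the first inequality. Since $\mu_{\mathcal C}\ne Q$, it follows that $\varepsilon>0$. For the second inequality we may assume that $\varepsilon<1/2$.

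The point depth vanishes outside $K$, so $\mu_{\mathcal C}(K)\ge1-\varepsilon$. Let $\mu'$ be $\mu_{\mathcal C}$ conditioned on $K$. Then $\|\mu'-\mu_{\mathcal C}\|_{\mathcal H}\le\varepsilon$ and $\int M_{\mu'}d\mu'\le3\varepsilon$.

Let $\mu_k$ be the law of $Z+Z'/k$. Here $Z\sim\mu'$, and $Z'$ is independent of $Z$ with a smooth density supported in $B(0,1/2)$. By Lemma A.1 and the reverse Fatou lemma, $\int M_{\mu_k}d\mu_k\le4\varepsilon$ for large $k$.

Apply Lemma B.1 to $\mu_k$, and average over a uniformly random coordinate frame. For fixed $a$, the halfspace $H^{a,b}$ has a uniformly distributed unit normal and offset $b/\sqrt{1+a^2}$. Hence
$$
\int_{\mathcal S}\int_{-t_0}^{t_0}\big((\mu_k-Q)\{x:u^\top x\ge t\}\big)^2\,dt\,du\le C\varepsilon^2 .
$$
For each $u$, the integrand converges for all but countably many $t$. Let $k\to\infty$, and then replace $\mu'$ by $\mu_{\mathcal C}$ at a cost of $O(\varepsilon)$ in norm. ∎

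## C Proof of Theorem 3.1(i)

We use the classical device of a test function that vanishes on the approximating set. Let $L(\mathcal C)\le L$, and put $r=\eta L^{-1/(d-1)}$ for a small constant $\eta$. The curve is covered by $L/r+1$ balls of radius $r$. So its $2r$-neighborhood has volume at most $C\eta^{d-1}$.

Fix a nonzero smooth function $\chi$ with values in $[0,1]$ and support in $B(0,t_0/2)$. Mollify the indicator of $\{x:\operatorname{dist}(x,\mathcal C)>r\}$ at scale $r/2$, and multiply by $\chi$. The resulting function $g$ vanishes on $\mathcal C$ and equals $\chi$ outside the $2r$-neighborhood. For $\eta$ small enough,
$$
\Big|\int g\,d(\mu_{\mathcal C}-Q)\Big|\ge c .
$$
The derivatives of $g$ of order $j$ are $O(r^{-j})$. Plancherel's theorem for $j=0$ and $j=d+1$, followed by the Cauchy–Schwarz inequality, gives $\int|\xi|^{d+1}|\hat g(\xi)|^2d\xi\le Cr^{-2\gamma}$.

Fourier inversion in polar coordinates yields
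$$
g(x)=\int_{\mathcal S}G_u(u^\top x)\,du,\qquad G_u(t)=c_d\int_{\mathbb R}|\lambda|^{d-1}\hat g(\lambda u)e^{i\lambda t}\,d\lambda .
$$
By Plancherel's theorem again, $\int_{\mathcal S}\int_{\mathbb R}|G_u'|^2\,dt\,du\le Cr^{-2\gamma}$.

Moreover, $G_u'$ is the convolution of the marginal of $g$ in direction $u$ with a homogeneous distribution of degree $-d-1$. That marginal is supported in $[-t_0/2,t_0/2]$ and has bounded integral. Hence $|G_u'(t)|\le C|t|^{-d-1}$ for $|t|\ge t_0$.

Now write
$$
\int g\,d(\mu_{\mathcal C}-Q)=\int_{\mathcal S}\int_{\mathbb R}G_u'(t)\,\Delta_{\mathcal C}(u,t)\,dt\,du,
$$
and split the inner integral at $|t|=t_0$. This gives
$$
c\le Cr^{-\gamma}\Big(\int_{\mathcal S}\int_{-t_0}^{t_0}\Delta_{\mathcal C}^2\,dt\,du\Big)^{1/2}+C\|\mu_{\mathcal C}-Q\|_{\mathcal H}. \tag{C.1}
$$
By Theorem 3.2, the right-hand side is at most $Cr^{-\gamma}\varepsilon+C\sqrt\varepsilon$, where $\varepsilon=1-D(\mathcal C|P)$. Since $r\le1$, it follows that $\varepsilon\ge cr^\gamma$. ∎

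## D Proof of Theorem 3.1(ii)

### D.1 The Boundary Correction

We use the fractional integral
$$
I^\gamma v(t)=\frac1{\Gamma(\gamma)}\int_0^t(t-y)^{\gamma-1}v(y)\,dy .
$$
Let $m=\lceil\gamma\rceil$. We shall twice use the following fact, for $b$ of class $C^m$ on an interval $(0,T)$:
$$
|b^{(j)}(y)|\le Ny^{\gamma-j}\ \ (0\le j\le m)\quad\Longrightarrow\quad b=I^\gamma v\ \text{ with }\ |v|\le CN. \tag{D.1}
$$
Indeed, the derivatives of order less than $m$ vanish at zero, so $b=I^mb^{(m)}$. Take $v=I^{m-\gamma}b^{(m)}$, which is bounded because $m-\gamma\in\{0,1/2\}$.

*Proof of Lemma 4.1.*

*1. A one-dimensional profile.* We construct a function $e$ on $[0,\infty)$ with these properties:

- $e=1$ on $[0,1)$, and $|e|\le1/2$ on $[1,\infty)$;
- $E=I^\gamma e$ is bounded, and $E\ge c$ on $[1,\infty)$.

For $0<\eta<1/2$, let $e_0=\mathbf 1_{[0,1)}+\eta\mathbf 1_{[1,\infty)}$. For $t\ge1$,
$$
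E_0(t):=I^\gamma e_0(t)=\frac{t^\gamma-(t-1)^\gamma+\eta(t-1)^\gamma}{\Gamma(\gamma+1)}\ge\frac1{\Gamma(\gamma+1)} .
$$
For $t\ge1/\eta$ and $j\le m$, the $j$th derivative of $1-E_0$ is at most $C\eta t^{\gamma-j}$ in absolute value. Here $C$ does not depend on $\eta$.

Let $\chi$ be smooth with values in $[0,1]$, zero on $[0,1]$ and one on $[2,\infty)$. By (D.1),
$$
\chi(\eta t)\,(1-E_0(t))=I^\gamma v(t),
$$
where $|v|\le C\eta$ and $v=0$ on $[0,1/\eta]$. Fix $\eta$ small and put $e=e_0+v$. Then $E(t)=(1-\chi(\eta t))E_0(t)+\chi(\eta t)$, and all the required properties hold.

*2. The measure $Q_\delta$.* Write a point of $K$ as $x=(1-y)z$, with $z\in\partial K$ and $0\le y\le1$. Let $\kappa$ be smooth with values in $[0,1]$, one on $[0,1/4]$ and zero on $[1/2,1]$. Give $Q_\delta$ the density
$$
f(x)\,\big(1-e(y/\delta)\kappa(y)\big).
$$
For $\delta<1/4$, this density has the stated support and bounds.

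*3. The mass of a cap.* Let $h_K$ be the support function of $K$, and consider
$$
H=\{x:u^\top x\ge(1-t)h_K(u)\},\qquad 0\le t\le1 .
$$
Put $\vartheta(z)=1-u^\top z/h_K(u)$. Then $x\in H$ if and only if $\vartheta(z)\le(t-y)/(1-y)$.

By (A2), the function $\vartheta$ on $\partial K$ has a nondegenerate minimum equal to zero, and its only other critical value exceeds one. Hence, for $0\le\lambda\le1$, the integral of a smooth positive function over $\{\vartheta\le\lambda\}$ equals $\lambda^{(d-1)/2}$ times a smooth positive function of $\lambda$ and of any parameters. For $\lambda>0$ this holds because $\lambda$ is a regular value. Near zero, the Morse lemma with parameters writes the integral as $\lambda^{(d-1)/2}\int_{|\xi|\le1}F(\sqrt\lambda\,\xi)\,d\xi$. The last integral is smooth and even in $\sqrt\lambda$, and therefore smooth in $\lambda$.

We have $dx=(1-y)^{d-1}z^\top n(z)\,dy\,dz$, where $n$ is the outer normal. Thus
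$$
(Q-Q_\delta)(H)=\int_0^te(y/\delta)\,(t-y)^{\gamma-1}W(y)\,dy .
$$
Here $W$ depends on $(u,t)$ but not on $\delta$. Its derivatives up to order $m$ are bounded uniformly, and $W(t)\ge c$ when $t\le1/4$.

By (D.1), $y^{\gamma-1}\big(W(t-y)-W(t)\big)=I^\gamma v(y)$ on $(0,t)$, for a function $v$ with $|v|\le C$. Since $I^\gamma[e(\cdot/\delta)]=\delta^\gamma E(\cdot/\delta)$, associativity of convolution gives
$$
(Q-Q_\delta)(H)=\delta^\gamma\Big(\Gamma(\gamma)W(t)E(t/\delta)+\int_0^tE\big((t-y)/\delta\big)v(y)\,dy\Big).
$$
The bracket is bounded, and its second term is $O(t)$. For a small constant $t_1$, the bracket is therefore at least $c$ whenever $\delta\le t\le t_1$. This proves (b), and it proves (a) for these halfspaces.

Two opposite halfspaces with $t=1$ give $|(Q-Q_\delta)(\mathbb R^d)|\le C\delta^\gamma$. Taking complements gives (a) for all halfspaces. ∎

### D.2 Balancing Random Measures

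We use two published results.

**Packing** (Haussler, 1995; Matoušek, 1999, Lemma 5.14). For a probability measure $\lambda$ on $\mathbb R^d$ and $0<\eta\le1$, the halfspaces have an $\eta$-net of size at most $(C/\eta)^d$ in the pseudometric $\lambda(H\triangle H')$. The statement for finite sets uses that halfspaces have shatter function $O(m^d)$, and it extends to measures by sampling.

**Partial coloring** (Lovett and Meka, 2015, Theorem 4). Let $v_j\in\mathbb R^n$ and $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le n/16$, and let $x_0\in[-1,1]^n$. Then there is $x\in[-1,1]^n$, with at least $n/2$ coordinates equal to $\pm1$, such that $|v_j^\top(x-x_0)|\le c_j|v_j|_2$ for all $j$. The form with exact signs and countably many $j$ follows from theirs by compactness.

The next lemma adapts the argument of Matoušek (1995) from points to measures.

**Lemma D.1.** *Let $\Lambda_1,\dots,\Lambda_n$ be random measures of mass at most one, carried by a fixed compact set, with absolutely continuous means. One can choose a realization $\lambda_k$ of each $\Lambda_k$ so that*
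$$
\Big\|\sum_k(\lambda_k-E\Lambda_k)\Big\|_{\mathcal H}\le Cn^{(d-1)/(2d)} .
$$

*Proof of Lemma D.1.*

*1. Signs.* We first show that signed measures $\sigma_1,\dots,\sigma_n$ of total variation at most one admit signs with
$$
\Big\|\sum_k\pm\sigma_k\Big\|_{\mathcal H}\le Cn^{(d-1)/(2d)}. \tag{D.2}
$$
Put $v_H=(\sigma_k(H))_k$. Then $|v_H-v_{H'}|_2^2\le\sum_k|\sigma_k|(H\triangle H')$.

Let $R=C_0n^{1-1/d}$ with $C_0$ a large constant, and suppose that $n\ge C_0^d$. For $j\ge0$, the packing bound gives a $2^{-j}R$-net $\mathcal N_j$ for the pseudometric $\sum_k|\sigma_k|(H\triangle H')$, with at most $2^{jd}n/32$ elements. Impose the following constraints:

- for $H\in\mathcal N_0$, use the vector $v_H$ with threshold zero;
- for $H\in\mathcal N_j$ with $j\ge1$, use $v_H-v_{H'}$ with threshold $4\sqrt{(d+1)j}$, where $H'$ is a nearest element of $\mathcal N_{j-1}$.

Partial coloring applies because $\frac n{32}\sum_{j\ge0}(2^de^{-d-1})^j\le n/16$. Summing along the nets and passing to the limit gives, for every $H$,
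$$
|v_H^\top(x-x_0)|\le\sum_{j\ge1}4\sqrt{(d+1)j}\,\sqrt{2^{1-j}R}\le Cn^{(d-1)/(2d)} .
$$
Start from $x_0=0$, and repeat on the coordinates that are not yet $\pm1$. Their number at least halves each time, so the errors are dominated by a geometric series. Round the last $O(1)$ coordinates arbitrarily. This proves (D.2).

*2. Halving.* Draw $2^J$ independent copies of each $\Lambda_k$. By the law of large numbers and Lemma A.1, we can choose $J$ and the copies so that each average is within $1/n$ of $E\Lambda_k$ in the norm $\|\cdot\|_{\mathcal H}$.

Suppose that $2^j$ copies of each measure remain. Pair them within each $k$, and apply (D.2) to the $n2^{j-1}$ half-differences. Keep the member of each pair indicated by its sign. The sum of the averages changes by at most $C2^{-j}(n2^j)^{(d-1)/(2d)}$. These errors are summable in $j$, and after $J$ steps one copy of each measure remains. ∎

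### D.3 The Curve

*Proof of Lemma 4.2.*

*1. A random tour.* Put $h=C_1L^{-1/(d-1)}$, where $C_1$ is a large constant chosen below, and assume that $h\le1$. Take a maximal $h$-separated subset of $K'$ and its closed Voronoi cells in $K'$. The cells have diameter at most $2h$. By convexity, their volume is of order $h^d$.

The intersection graph of the cells is connected and has bounded degree. Traversing a spanning tree gives a sequence of cells $V_1,\dots,V_n$, with $n\le Ch^{-d}$, in which consecutive cells intersect. Every cell occurs at least once and at most $C$ times.

Let $Y_k$ be independent and uniform on $V_k$. Each edge $[Y_k,Y_{k+1}]$ lies in $K'$ and has length at most $4h$. For every $t\in[0,1]$, the point $(1-t)Y_k+tY_{k+1}$ has density at most $Ch^{-d}$, since one of the two coefficients is at least $1/2$. Each point of $K'$ can be reached by only a bounded number of edges. Hence the mean length measure of the polygon $Y_1\cdots Y_n$ has a density $g\le Ch^{1-d}$ on $K'$.

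Let $f'$ be the density of $Q'$. Choose $C_1$ so that $g\le L\min_Kf/2$, which ensures that $g\le Lf'$. At the first occurrence $V_k$ of each cell, place at $Y_k$ an atom of mass
$$
\operatorname{vol}(V_k)\,(Lf'-g)(Y_k)\in[0,Ch].
$$
Let $\Lambda$ be the sum of these atoms and the length measure of the polygon. Then $E\Lambda=LQ'$.

*2. Choosing the vertices.* The conditional mean $E[\Lambda\mid Y_2,Y_4,\dots]$ is a fixed measure plus a sum of measures, each depending on a single even vertex. Each of these has mass at most $Ch$ and an absolutely continuous mean. Use Lemma D.1 to fix the even vertices.

With the even vertices fixed, $\Lambda$ has the same structure in the odd vertices. A second application of Lemma D.1 gives a realization with
$$
\|\Lambda-LQ'\|_{\mathcal H}\le Ch\,n^{(d-1)/(2d)}\le Ch^{(3-d)/2}\le CL\cdot L^{-\gamma/(d-1)} .
$$

*3. Passing to a simple curve.* Replace each atom by repeated round trips along a very short segment in $K'$, with total length equal to the mass of the atom. Then move all vertices slightly, into general position in the interior of $K'$. For $d\ge3$, the resulting polygonal curve is simple.

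For $d=2$, it has finitely many transversal double points. At a double point, reverse the loop between the two visits and cut the two resulting corners slightly. This removes that double point and creates no other. Repeating the operation gives a simple curve.

In both cases, $\Lambda$ is a weak limit of length measures of simple polygonal curves in $K'$. By Lemma A.1, one of these satisfies the same estimate with twice the constant. ∎

*Proof of Theorem 3.1(ii).* Let $\delta=C_2L^{-1/(d-1)}$, with $L$ large. Apply Lemma 4.2 with $K'=(1-\delta)K$ and $Q'=Q_\delta$. The constant in that lemma does not depend on $\delta$. So we can fix $C_2$ such that its error is at most the margin $c\delta^\gamma$ of Lemma 4.1(b).

Let $\mathcal C$ be the resulting curve, and let $H$ be a closed halfspace that meets it. Then $H$ meets $(1-\delta)K$, so $Q(H)>0$. There are two cases.

- If $H$ misses $(1-t_1)K$, then Lemma 4.1(b) gives $L(\mathcal C)\mu_{\mathcal C}(H)\le LQ(H)$.
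- Otherwise $Q(H)\ge c$, and Lemma 4.1(a) gives $L(\mathcal C)\mu_{\mathcal C}(H)\le L(1+C\delta^\gamma)Q(H)$.

Comparing total masses gives $|L(\mathcal C)/L-1|\le C\delta^\gamma$. In both cases, therefore, $\mu_{\mathcal C}(H)\le(1+C\delta^\gamma)Q(H)$. Hence $D(x|Q,\mu_{\mathcal C})\ge1-C\delta^\gamma$ at every point $x$ of $\mathcal C$. Finally, $L(\mathcal C)\le2L$, and replacing $L$ by $L/2$ completes the proof. ∎
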